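# An Elementary Proof of the Convex Reformulation of Multi-view Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-view subspace learning factors a data matrix while bounding the two halves of each basis vector separately. White, Yu, Zhang and Schuurmans showed that this non-convex problem is equivalent to a concave-convex problem involving a reweighted trace norm. Their proof passes through a dual norm, a semidefinite relaxation, a rank bound for extreme points and Lagrangian duality. In this paper we prove the same theorem by constructing the factors directly. The intermediate value theorem is used once to balance the two views overall, and again to balance them column by column. The construction also shows that an optimal representation needs only as many latent dimensions as the rank of the reconstruction.

## 1 Introduction

Many learning problems ask for a factorization of a data matrix into a basis and a latent representation. Such problems are not jointly convex in the factors. When the number of basis vectors is left free, however, the factors can often be eliminated in favor of a norm on their product [1, 2]. The difficulty then lies in computing that norm. For a single view with Euclidean constraints, it is the trace norm [3].

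For two separately constrained views, White et al. [4], building on Zhang et al. [5], identified the norm as a maximum of reweighted trace norms over one scalar. Their main result [4, Theorem 5] turns training into a concave-convex problem that can be solved globally. The derivation is indirect: it computes the *dual* norm by semidefinite programming and then dualizes again. A separate trace inequality gives concavity, and a separate boosting procedure recovers the factors.

In this paper we give a short proof that works with the factors throughout. One explicit factorization yields both the formula for the norm and the concavity. The proof uses basic properties of singular values and the trace norm, the Cauchy–Schwarz inequality, compactness and the intermediate value theorem. The final exchange of minimum and maximum is standard, and Appendix A proves it by the same means.

**Notation:** All matrices are real, and $A'$ is the transpose of $A$. The Euclidean, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Row $i$ of $H$ is $H_{i,:}$, and $\|H\|_{2,1}=\sum_i\|H_{i,:}\|_2$.

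## 2 Background

Let $Z$ be an $(n+m)\times t$ data matrix, whose first $n$ rows form one view and whose last $m$ rows form the other. It is to be approximated by a product $CH$, where $H$ is $k\times t$ and $C=\left[\begin{smallmatrix}A\\ B\end{smallmatrix}\right]$ has columns $\mathbf c_i=\left[\begin{smallmatrix}\mathbf a_i\\ \mathbf b_i\end{smallmatrix}\right]$, split in the same way as $Z$. Given $\beta,\gamma>0$, call $(C,H)$ *feasible* if $\|\mathbf a_i\|_2\le\beta$ and $\|\mathbf b_i\|_2\le\gamma$ for all $i$. The training problem [4, Eq. (3)] is

$$\inf_{(C,H)\text{ feasible}}\ L(CH;Z)+\alpha\|H\|_{2,1}, \tag{1}$$

where the inner dimension $k$ is free and $\alpha\ge0$. The loss $L(\cdot\,;Z)$ is any convex function with values in $\mathbb R\cup\{+\infty\}$ that is finite somewhere. We write infima because convexity alone does not guarantee a minimizer.

The reformulation uses the weights

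$$W_\eta=\begin{bmatrix}\frac{\sqrt\eta}{\beta}I_n&0\\ 0&\frac{\sqrt{1-\eta}}{\gamma}I_m\end{bmatrix},\qquad 0\le\eta\le1.$$

This is the matrix written $E_\eta^{-1}$ in [4].

Multiplying $C$ and the reconstruction $\hat Z=CH$ on the left by $\operatorname{diag}(I_n/\beta,\,I_m/\gamma)$ is an invertible linear change of variables, so it preserves convexity of the loss. We may therefore **assume $\beta=\gamma=1$ in all proofs**. Then

$$\|W_\eta C\|_F^2=\eta\|A\|_F^2+(1-\eta)\|B\|_F^2 .$$

Applying the triangle inequality to the rank-one terms of $W_\eta CH$ gives

$$\|W_\eta CH\|_{\rm tr}\le\sum_i\|W_\eta\mathbf c_i\|_2\,\|H_{i,:}\|_2. \tag{2}$$

## 3 Reformulation

Fix an $(n+m)\times t$ matrix $\hat Z$ and put $h(\eta)=\|W_\eta\hat Z\|_{\rm tr}$, a continuous function on $[0,1]$. We begin by ignoring feasibility. For $\epsilon>0$, factor $\hat Z=C_\eta H_\eta$ with

$$H_\eta=\big(\hat Z'W_\eta^2\hat Z+\epsilon^2I_t\big)^{1/4},\qquad C_\eta=\begin{bmatrix}A_\eta\\ B_\eta\end{bmatrix}=\hat ZH_\eta^{-1}. \tag{3}$$

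The matrix under the root is positive definite, so both factors are defined and continuous in $\eta$ on all of $[0,1]$.

**Lemma 1.** $\ \eta\|A_\eta\|_F^2+(1-\eta)\|B_\eta\|_F^2\ \le\ \|H_\eta\|_F^2\ \le\ h(\eta)+t\epsilon$.

*Proof.* The left side equals

$$\|W_\eta\hat ZH_\eta^{-1}\|_F^2=\operatorname{tr}\big(H_\eta^{-1}(H_\eta^4-\epsilon^2I_t)H_\eta^{-1}\big)\le\operatorname{tr}(H_\eta^2)=\|H_\eta\|_F^2 .$$

If $\sigma_1,\dots,\sigma_t$ are the singular values of $W_\eta\hat Z$, padded with zeros if necessary, then $\operatorname{tr}(H_\eta^2)=\sum_j\sqrt{\sigma_j^2+\epsilon^2}\le h(\eta)+t\epsilon$. ■

Lemma 1 controls whole matrices, whereas feasibility concerns individual columns. Plane rotations, used as in [6, 7], convert the first kind of bound into the second.

**Lemma 2.** *For any factorization $\hat Z=CH$ there is a feasible factorization $\hat Z=\tilde C\tilde H$, of the same inner dimension, with*

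$$\|\tilde H\|_{2,1}\le\max\{\|A\|_F,\|B\|_F\}\,\|H\|_F .$$

*Proof.* Let $\delta_i=\|\mathbf a_i\|_2^2-\|\mathbf b_i\|_2^2$, and suppose $\delta_i>0>\delta_j$ for some $i,j$. Replace $(C,H)$ by $(CR,R'H)$, where $R$ is the plane rotation that changes columns $i$ and $j$ of $C$ to

$$\mathbf c_i\cos\theta+\mathbf c_j\sin\theta\qquad\text{and}\qquad-\mathbf c_i\sin\theta+\mathbf c_j\cos\theta .$$

This preserves $CH$, $\|A\|_F$, $\|B\|_F$ and $\|H\|_F$. The new $\delta_i$ is positive at $\theta=0$ and negative at $\theta=\pi/2$, so we can choose $\theta$ to make it zero.

Each such step reduces the number of nonzero $\delta$'s. After at most $k-1$ steps, either all $\delta_i\ge0$ or all $\delta_i\le0$. In both cases the numbers $s_i=\max\{\|\mathbf a_i\|_2,\|\mathbf b_i\|_2\}$ satisfy

$$\sum_is_i^2=\max\{\|A\|_F^2,\|B\|_F^2\}.$$

Now divide each nonzero column $\mathbf c_i$ by $s_i$, and multiply each row $H_{i,:}$ by $s_i$. The result is a feasible factorization of $\hat Z$ with $\|\tilde H\|_{2,1}=\sum_is_i\|H_{i,:}\|_2$. Cauchy–Schwarz gives the bound. ■

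It remains to choose $\eta$ so that the weighted average in Lemma 1 becomes the maximum needed in Lemma 2.

**Proposition 3.** *For every $\hat Z$,*

$$\min\big\{\|H\|_{2,1}:\ (C,H)\text{ feasible},\ CH=\hat Z\big\}=\max_{0\le\eta\le1}\|W_\eta\hat Z\|_{\rm tr}, \tag{4}$$

*and the minimum is attained with $k=t$.*

*Proof.* A feasible pair has $\|W_\eta\mathbf c_i\|_2\le1$ for all $i$ and $\eta$. So (2) shows that $\|H\|_{2,1}\ge\max h$ whenever $CH=\hat Z$.

For the converse, fix $\epsilon>0$ and consider the continuous function $d(\eta)=\|A_\eta\|_F^2-\|B_\eta\|_F^2$. If $d$ has a zero, let $\eta$ be that zero. Otherwise $d$ has constant sign, and we take $\eta=1$ if it is positive and $\eta=0$ if it is negative. In every case,

$$\max\{\|A_\eta\|_F^2,\|B_\eta\|_F^2\}=\eta\|A_\eta\|_F^2+(1-\eta)\|B_\eta\|_F^2 .$$

Lemmas 1 and 2 therefore give a feasible factorization of $\hat Z$ with $k=t$ and

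$$\|\tilde H\|_{2,1}\le\|H_\eta\|_F^2\le\max h+t\epsilon .$$

As $\epsilon\to0$, these pairs $(\tilde C,\tilde H)$ have fixed size and stay bounded. Any limit point is a feasible factorization of $\hat Z$ that attains $\max h$. ■

The same factorization gives concavity.

**Lemma 4.** *The function $h$ is concave on $[0,1]$.*

*Proof.* Taking the infimum over all factorizations, feasible or not, we have

$$h(\eta)=\inf_{CH=\hat Z}\ \tfrac12\big(\eta\|A\|_F^2+(1-\eta)\|B\|_F^2+\|H\|_F^2\big). \tag{5}$$

Here "$\le$" follows from (2) and $xy\le\frac12(x^2+y^2)$, and "$\ge$" follows from Lemma 1 as $\epsilon\to0$. Thus $h$ is an infimum of affine functions of $\eta$. ■

We can now deduce the main theorem of [4].

**Theorem 5.** *Let $F(\hat Z,\eta)=L(\hat Z;Z)+\alpha\|W_\eta\hat Z\|_{\rm tr}$. Then*

$$(1)\ =\ \inf_{\hat Z}\ \max_{0\le\eta\le1}F(\hat Z,\eta)\ =\ \max_{0\le\eta\le1}\ \inf_{\hat Z}F(\hat Z,\eta). \tag{6}$$

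*Moreover, $F$ is convex in $\hat Z$ and concave in $\eta$. Hence, in each optimization over $\hat Z$ or $\eta$ in (6), every local optimum of finite value is global.*

*Proof.* For the first equality, group the pairs in (1) by their product $\hat Z$ and apply Proposition 3.

The function $F$ is convex in $\hat Z$ because the loss and the trace norm are convex. Where the loss is finite, $F$ is continuous in $\eta$, and it is concave in $\eta$ by Lemma 4. The second equality is therefore the minimax identity on an interval (Lemma 7 in Appendix A), applied on the convex set where the loss is finite.

Finally, a maximum of convex functions is convex and an infimum of concave functions is concave. So the claim about local optima holds for the outer problems as well as the inner ones. ■

The equivalence extends to solutions. Suppose $\hat Z^*$ solves the middle problem in (6). Proposition 3 factors it into a solution of (1). It also attains the inner infimum on the right at any optimal $\eta^*$, since $F(\hat Z^*,\eta^*)$ is at most the common value in (6). Such a $\hat Z^*$ exists whenever $\alpha>0$ and the loss is lower semicontinuous and bounded below, because the middle objective then has compact sublevel sets. In that case (6) holds with minima, as written in [4].

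## 4 Recovery Procedure

The proof is constructive. Factors within $t\epsilon$ of the optimum in (4) are obtained from formula (3), one scalar root search, at most $t-1$ plane rotations and a rescaling. Restricting first to the row space of $\hat Z$ also gives the smallest possible latent dimension.

**Corollary 6.** *For $\hat Z\ne0$, the minimum in (4) is attained with $k=\operatorname{rank}(\hat Z)$. Consequently, Theorem 5 remains true if $k$ in (1) is fixed at any value $k\ge\min\{n+m,t\}$.*

*Proof.* Let $r=\operatorname{rank}(\hat Z)$, and let the columns of $V\in\mathbb R^{t\times r}$ be an orthonormal basis of the row space of $\hat Z$, so that $\hat Z=\hat ZVV'$. The matrix $\hat ZV$ has $r$ columns, so Proposition 3 gives an optimal feasible factorization $\hat ZV=CH$ with $k=r$. Right multiplication by $V'$ preserves row norms and trace norms. Hence $(C,HV')$ attains (4) for $\hat Z$. Padding with zeros gives any larger $k$. ■

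By comparison, the bound for general decomposition norms, which comes from Carathéodory's theorem, is $k\le(n+m)t$ [2].

## 5 Comparisons

Below we relate the argument to earlier work and give the sources of its ingredients.

**The dual proof.** Theorem 5 is due to White et al. [4], who credit the norm formula, in a different parameterization, to [5]. Yu, Zhang and Schuurmans [8] revisit the model in a conditional gradient framework based on evaluating the dual norm. Le and White [9] restate the formula with a reference to [4]. The dual argument of [4, 5] is the only earlier proof known to us.

| Task | Proof in [4] | Present proof |
|---|---|---|
| Access the regularizer | Show that it is a gauge, pass to its dual norm, and dualize back | Write down the factors (3) |
| Handle the column constraints | Semidefinite relaxation and Pataki's rank bound [10] | Rotate two columns at a time |
| Produce the scalar weight | Strong semidefinite duality, rescaling and re-parameterization | Take a zero of $d$, or an endpoint |
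| Prove concavity | Concavity theorem for trace functions [11] | Infimum of affine functions |
| Exchange min and max | Minimax theorem, used implicitly | The same step, proved in Appendix A |

**Variational forms of the trace norm.** Identity (5) is a weighted version of the familiar factored form of the trace norm [3]. Smoothed matrix roots like the one in (3) appear in multi-task feature learning [12]. Bach, Mairal and Ponce [1] and Bach [2] obtain lower bounds on decomposition norms by replacing column-wise penalties with a convex function of $CC'$. In their terms, Lemma 2 says that the relaxation $\max\{\|A\|_F^2,\|B\|_F^2\}$ is exact.

**Equalizing rotations.** The rotation in Lemma 2 is a classical device for prescribing the diagonal of a symmetric matrix [6], here $A'A-B'B$. It also underlies the rank-one decomposition of Sturm and Zhang [7], which is the closest precedent for that lemma. Substituting their decomposition for Pataki's bound would leave the other steps of the dual proof in place. What we add is to rotate the primal factors (3), at a weight chosen by continuity, which makes those steps unnecessary.

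## 6 Conclusion

We derived the convex reformulation of two-view subspace learning from one explicit factorization and two balancing steps. The proof covers all convex losses, both endpoint weights and rank-deficient reconstructions, and it yields optimal factors of minimal dimension.

Both balancing steps rely on there being only two views, and the direct analogue of (4) fails for three. Take three scalar views, and let the rows of $\hat Z\in\mathbb R^{3\times2}$ be unit vectors at mutual angles of $120^\circ$. Checking the vertices of the cube shows that $\|\hat Z'\mathbf c\|_2\le2$ for $\mathbf c\in[-1,1]^3$. Every feasible factorization therefore satisfies $3=\operatorname{tr}(\hat Z'CH)\le2\|H\|_{2,1}$. Yet for nonnegative weights $\eta_j$ summing to one, the matrix $\operatorname{diag}(\sqrt{\eta_j})\hat Z$ has Frobenius norm $1$ and rank at most $2$. Its trace norm is thus at most $\sqrt2<3/2$.

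## References

[1] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

[2] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

[3] N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. In *NIPS*, 2004.

[4] M. White, Y. Yu, X. Zhang, and D. Schuurmans. Convex multi-view subspace learning. In *NIPS*, 2012.

[5] X. Zhang, Y. Yu, M. White, R. Huang, and D. Schuurmans. Convex sparse coding, subspace learning, and semi-supervised extensions. In *AAAI*, 2011.

[6] R. Bendel and M. Mickey. Population correlation matrices for sampling experiments. *Communications in Statistics – Simulation and Computation*, 7:163–182, 1978.

[7] J. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28:246–267, 2003.

[8] Y. Yu, X. Zhang, and D. Schuurmans. Generalized conditional gradient for sparse estimation. arXiv:1410.4828, 2014.

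[9] L. Le and M. White. Identifying global optimality for dictionary learning. arXiv:1604.04942, 2016.

[10] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358, 1998.

[11] D. Petz. A survey of certain trace inequalities. In *Functional Analysis and Operator Theory*, Banach Center Publications 30, pages 287–298, 1994.

[12] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73:243–272, 2008.

[13] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

[14] J. Frenk and G. Kassay. The level set method of Joó and its use in minimax theory. *Mathematical Programming*, 105:145–155, 2006.

## Supplementary Material

### A Proof of the Minimax Identity

The following is a special case of the classical minimax theorem of Kneser and Fan [13]. The proof follows Joó's level set method [14], which is especially short on an interval.

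**Lemma 7.** *Let $S$ be a nonempty convex set. Let $F:S\times[0,1]\to\mathbb R$ be convex in its first argument, and concave and continuous in its second. Then*

$$\inf_{z\in S}\max_{0\le\eta\le1}F(z,\eta)=\max_{0\le\eta\le1}\inf_{z\in S}F(z,\eta),$$

*and the maximum on the right is attained.*

*Proof.* Let $v$ be the left side. Clearly $\inf_zF(z,\eta)\le v$ for every $\eta$. It therefore suffices to find a point common to the sets $J_z=\{\eta:F(z,\eta)\ge v\}$, each of which is a nonempty closed interval.

Suppose there is none. Then the supremum of their left endpoints exceeds the infimum of their right endpoints. So there are $z_0,z_1\in S$ and $\tau\in(0,1)$ with $J_{z_0}\subset[0,\tau)$ and $J_{z_1}\subset(\tau,1]$.

For $\theta\in[0,1]$, put $G_\theta=(1-\theta)F(z_0,\cdot)+\theta F(z_1,\cdot)$, and note that $G_\theta(\tau)<v$. The difference

$$\max_{[0,\tau]}G_\theta-\max_{[\tau,1]}G_\theta$$

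is continuous in $\theta$, positive at $\theta=0$ and negative at $\theta=1$. Choose $\theta$ where it vanishes. The concave function $G_\theta$ then attains its global maximum in both $[0,\tau]$ and $[\tau,1]$, and hence at $\tau$. Convexity in the first argument gives

$$v\le\max_\eta F\big((1-\theta)z_0+\theta z_1,\eta\big)\le\max_\eta G_\theta(\eta)=G_\theta(\tau)<v,$$

a contradiction. ■
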